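# Koopman Theory and Smooth Orthonormal Wavelets for Arbitrary Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates of convergence for approximations of Koopman and Perron–Frobenius operators can be derived from smooth, compactly supported wavelets that are orthonormal in $L^2_\mu$. The measures produced by dynamical systems are often too irregular for the known constructions. This paper proves that, for every finite $r$, every locally finite Borel measure on $\mathbb R^d$ has an orthonormal basis of compactly supported $C^r$ multiwavelets whose moments vanish through degree $r$. No doubling, density or dimension condition is imposed. The multiresolution spaces are nested, reproduce polynomials, and satisfy Jackson and Bernstein inequalities in the uniform norm. The ratio between scales, the number of wavelets per cube and the constants are bounded in terms of $d$ and $r$ alone, though the bounds are not explicit. The wavelets are adapted to $\mu$ and need not be translates and dilates of fixed functions. As an application, smooth dynamical systems have sparse Galerkin approximations of any prescribed order, with identity Gram matrix, relative to every compactly supported invariant probability measure. For flows these approximations preserve the norm exactly.

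## 1. Introduction

Numerical Koopman theory replaces an operator on $L^2_\mu$ by its compression to a finite dictionary. The measure is supplied by the dynamics. It may live on a strange attractor, be the stationary law of an iterated function system, or be the empirical measure of a trajectory.

Kurdila and Bobade [11] derive rates for such compressions from linear approximation spaces. Their realizable dictionaries are orthonormal, compactly supported wavelets that reproduce polynomials. Their approximations of measures also use continuity of the wavelets. They take these bases from the theory for Lebesgue measure, transport them by changes of variables, and use Haar functions in their fractal example. They observe that the insistence on orthonormality may be restrictive.

The reach of this approach therefore depends on which measures possess such a basis. This paper shows that all locally finite Borel measures on $\mathbb R^d$ do.

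### 1.1. Types of Measures

*The case when $\mu$ is Lebesgue measure or a transform of it.* Daubechies [4] constructed compactly supported orthonormal wavelets of any finite smoothness. Donovan, Geronimo and Hardin [6] obtained piecewise polynomial ones by intertwining multiresolution analyses. Warping [10] carries these bases to other measures, but in general destroys smoothness and polynomial reproduction.

*The case when $\mu$ is doubling.* Auscher and Hytönen [2] constructed Hölder continuous orthonormal wavelets with exponential decay on spaces of homogeneous type. In metric spaces the exponent can be any number below one [9]. The recent preprint [13] obtains smooth frames for doubling measures on $\mathbb R^d$. Auscher and Hytönen leave open whether a wavelet theory is possible for non-doubling measures, and anticipate that it would have to be adapted to the measure from the start.

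*The case when $\mu$ is arbitrary.* The closest earlier results are the unbalanced Haar bases [8] and the weighted Alpert bases of Rahm, Sawyer and Wick [12], which extend [1]. The latter are orthonormal and local and have vanishing moments, but are discontinuous. We obtain these properties together with any finite smoothness.

### 1.2. Approach and Philosophy

We build each level from the next finer one, and show that the constants do not deteriorate. Local functions are cut off by a smooth partition of unity, and their overlaps are cancelled by auxiliary functions. Restoring orthogonality with functions from a finer level is the idea of [6]. We place each cut in the lightest of many parallel shells, as in De Giorgi's slicing argument. The heavier shells then carry the auxiliary functions with bounded amplitude. This takes the place of doubling.

The main difficulty is that a polynomial can be large in $C^r$ and arbitrarily small in $L^2_\mu$. Cutting off must respect both norms, using boundedly many functions per cube. We resolve this by a finiteness property of Peetre's $K$-functional, proved with real algebraic geometry and lattices over a discrete valuation ring.

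## 2. Overview of Primary Results

Write $\square(x,t)=x+[-t,t]^d$. Uniform norms are taken over all of $\mathbb R^d$.

**Theorem 2.1.** *Let $d,r\in\mathbb N$. There are $\delta\in(0,1)$, $N$ and $C$, depending only on $d$ and $r$, with the following property. Put $h_j=\delta^j$, and let $\mu$ be a Borel measure on $\mathbb R^d$ that is finite on compact sets. Then there are spaces $V_{j,\alpha}\subset C^r(\mathbb R^d)$ of dimension at most $N$, for $j\in\mathbb N_0$ and $\alpha\in h_j\mathbb Z^d$, that satisfy (1)–(4). Here $V_j$ is the space of all sums $\sum_\alpha v_\alpha$ with $v_\alpha\in V_{j,\alpha}$, and $A_j$ is the closed span of the $V_{j,\alpha}$ in $L^2_\mu$.*

1. *Functions in $V_{j,\alpha}$ vanish outside $\square(\alpha,2h_j)$, and $V_{j,\alpha}\perp V_{j,\beta}$ in $L^2_\mu$ for $\alpha\ne\beta$.*
2. *$V_j\subset V_{j+1}$, and $V_0$ contains the polynomials of degree at most $r$.*
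3. *There are linear maps $I_j:C^r(\mathbb R^d)\to V_j$ such that, for $|a|\le r$, $m\in\{r,r+1\}$, $f\in C^m$ and $v\in V_j$,*
$$\|\partial^a(f-I_jf)\|_\infty\le Ch_j^{m-|a|}\|f\|_{C^m},\qquad \|\partial^av\|_\infty\le Ch_j^{-|a|}\|v\|_\infty .$$
4. *$A_{j+1}\ominus A_j$ has an orthonormal basis of functions $\psi_{j,\alpha,l}\in V_{j+1}$ supported in $\square(\alpha,5h_j)$, at most $C$ for each $\alpha\in h_j\mathbb Z^d$. These wavelets, together with orthonormal bases of the $V_{0,\alpha}$ modulo $\mu$-null functions, form an orthonormal basis of $L^2_\mu$.*

Consequently each wavelet $\psi=\psi_{j,\alpha,l}$ satisfies
$$\int x^a\psi\,d\mu=0,\qquad \|\partial^a\psi\|_\infty\lesssim h_j^{-|a|}\|\psi\|_\infty\qquad(|a|\le r).$$
In particular $|\psi|\ge\|\psi\|_\infty/2$ on a cube of side comparable to $h_j$. If $\mu$ is doubling on $\mathbb R^d$, this gives the usual normalization $\|\psi\|_\infty\lesssim\mu(\square(\alpha,h_j))^{-1/2}$. For general $\mu$ we claim neither this normalization nor bounds for the orthogonal projections in $L^p_\mu$, $p\ne2$.

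Sections 3–5 and Appendix A prove the theorem. Section 6 identifies the uniform approximation spaces as Besov spaces and derives rates for Koopman operators in discrete and continuous time.

### 2.1. Notation and Basic Definitions

All spaces are real, and $\|\cdot\|_\mu$ is the norm of $L^2_\mu$. We put $k=r+1$. The spaces $\mathsf P$ and $\mathsf P^-$ consist of the polynomials of degree at most $k$ and $k-1$, and $n=\dim\mathsf P$. Ellipsoids are centered and nondegenerate. John's theorem states that a symmetric convex body $B$ in dimension $n$ satisfies $B\subset D\subset\sqrt nB$ for some ellipsoid $D$, which we call its John ellipsoid.

## 3. Finite Dimensional Models of Multiplication

> **Example 1 (Two norms are needed).** Let a probability measure $\mu$ live on the set $\{|q|\le\eta\}$, where $q$ is a polynomial. In an orthogonal splitting $q=\sum q_\alpha$, every piece has $\|q_\alpha\|_\mu\le\eta$. Multiplication by a cutoff preserves this smallness. Replacing the product by Taylor polynomials on a finer grid need not, since the truncation error is independent of $\eta$.

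Call a symmetric convex body $B\subset\mathsf P$ *$C$-stable* if $x_i(B\cap\mathsf P^-)\subset CB$ for all $i$. Multiples and intersections of $C$-stable bodies are $C$-stable, and their John ellipsoids are $\sqrt nC$-stable.

Given ellipsoids $B_0,B_1$, let $B^C(t)$ be the intersection of all $C$-stable ellipsoids that contain $B_0\cup tB_1$. The next lemma, proved in Appendix A, says that boundedly many values of $t$ generate this family.

**Lemma 3.1.** *There is $N_0=N_0(d,k)$ such that each $\kappa\ge1$ has a $C\ge\kappa$ with the following property. For any $\kappa$-stable ellipsoids $B_0,B_1$ there are $t_1,\dots,t_{N_0}>0$ such that*
$$B^C(t)\subset C\Big(B_0+tB_1+\sum_{i}\min(1,t/t_i)\,B^\kappa(t_i)\Big)\qquad\text{for all }t>0.\tag{3.1}$$

**Proposition 3.2.** *There is $N=N(d,k)\ge n$ such that each $C_0\ge1$ has a $C_1$ with the following property. Let $H\supset\mathsf P$ be a finite dimensional space with a norm $\|\cdot\|_1$ and a seminorm $\|\cdot\|_0$ that is a norm on $\mathsf P$. Let $X_1,\dots,X_d$ be operators on $H$, bounded by $C_0$ for both, with $X_ip=x_ip$ on $\mathsf P^-$. Let $\sigma_-$ and $\sigma_+$ be the least and greatest values of $\|p\|_0/\|p\|_1$ on $\mathsf P\setminus\{0\}$.*

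*Then there are a space $E$ of dimension at most $N$ with two Hilbert norms, and maps $\iota:\mathsf P\to E$, $S:E\to H$, $Y_i:E\to E$, each bounded by $C_1$ for both indices $0$ and $1$, such that*
$$S\iota=\mathrm{id},\qquad Y_i\iota p=\iota(x_ip)\quad(p\in\mathsf P^-),\qquad C_1^{-1}\sigma_-\|c\|_1\le\|c\|_0\le C_1\sigma_+\|c\|_1\quad(c\in E).$$

The operators need not commute, and nothing depends on $\dim H$ or on $\sigma_\pm$.

*Proof.* Replace the two norms on $H$ by $\max(\|\cdot\|_0,\sigma_-\|\cdot\|_1)$ and $\max(\|\cdot\|_1,\|\cdot\|_0/\sigma_+)$. This changes neither their values on $\mathsf P$ nor the bound for $X_i$, and their ratio now lies in $[\sigma_-,\sigma_+]$. Let $\mathcal B_0,\mathcal B_1$ be the unit balls.

Let $B_0,B_1$ be the John ellipsoids of $\mathcal B_0\cap\mathsf P$ and $\mathcal B_1\cap\mathsf P$. Apply Lemma 3.1 with $\kappa=\sqrt nC_0$. The body $\mathcal K(t)=\mathsf P\cap(\mathcal B_0+t\mathcal B_1)$ is $C_0$-stable, so $B^\kappa(t)\subset n\mathcal K(t)$.

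Choose $n$ points of maximal determinant in each $\mathcal K(t_i)$. Every point of $\mathcal K(t_i)$ is a combination of them with coefficients in $[-1,1]$. Write each chosen point as $g+t_ig'$ with $g\in\mathcal B_0$, $g'\in\mathcal B_1$. Let $E'$ be the span of $\mathsf P$ and all these $g$. Then $\dim E'\le n(N_0+1)$, and (3.1) gives
$$B^C(t)\subset C'\big(\mathcal B_0\cap E'+t(\mathcal B_1\cap E')\big)\qquad(t>0).\tag{3.2}$$

Replace the norms on $E'$ by equivalent Hilbert norms, using John's theorem. Take a basis $f_l$ orthogonal for both, with norms $1$ and $s_l$, and let $\lambda_l$ be the coordinate functionals. By (3.2), $\lambda_l$ is bounded by a constant on $B^C(s_l)$. Let $\nu_l$ be the norm on $\mathsf P$ whose unit ball is the John ellipsoid of $B^C(s_l)$. On $\mathsf P$ we have
$$\nu_l\le\|\cdot\|_0,\qquad s_l\nu_l\le\|\cdot\|_1,\qquad|\lambda_l|\lesssim\nu_l,$$
and $\nu_l(x_ip)\lesssim\nu_l(p)$ for $p\in\mathsf P^-$.

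Put $E=\bigoplus_l\mathsf P$, with squared norms $\sum\nu_l(p_l)^2$ and $\sum s_l^2\nu_l(p_l)^2$. Let $\iota$ be the diagonal map and put $S(p_l)_l=\sum\lambda_l(p_l)f_l$. On the $l$th summand, let $Y_i$ be the $\nu_l$-orthogonal projection onto $\mathsf P^-$ followed by multiplication by $x_i$. The identities hold by construction, and the inequalities above bound the maps. The last assertion follows from $\sigma_-\lesssim1/s_l\lesssim\sigma_+$. ∎

## 4. Block Systems and Their Coarsening

### 4.1. The Structure of One Level

**Definition 4.1.** A *block system* for $\mu$ at scale $h$ with constant $\Lambda$ assigns the following to each $\gamma\in h\mathbb Z^d$: a space $E_\gamma$ of dimension at most $N$ with Hilbert norms $|\cdot|$ and $\|\cdot\|_\gamma$, and linear maps
$$\iota_\gamma:\mathsf P\to E_\gamma,\qquad Y_{\gamma,i}:E_\gamma\to E_\gamma,\qquad\Phi_\gamma:E_\gamma\to C^k(\mathbb R^d).$$
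With $1_\gamma=\iota_\gamma1$ and $m_\gamma=\|1_\gamma\|_\gamma^2$, we require:

- **(B1)** $\Phi_\gamma c$ vanishes outside $\square(\gamma,2h)$, and $\|\partial^a\Phi_\gamma c\|_\infty\le\Lambda h^{-|a|}|c|$ for $|a|\le k$.
- **(B2)** $\sum_\gamma\Phi_\gamma\iota_\gamma p=p$ for $p\in\mathsf P$.
- **(B3)** The ranges of the $\Phi_\gamma$ are mutually orthogonal in $L^2_\mu$. Moreover $\|\Phi_\gamma c\|_\mu\le\|c\|_\gamma$, with equality on $\iota_\gamma\mathsf P$.
- **(B4)** $Y_{\gamma,i}\iota_\gamma p=\iota_\gamma(h^{-1}(x_i-\gamma_i)p)$ for $p\in\mathsf P^-$, and $Y_{\gamma,i}$ is bounded by $\Lambda$ in both norms. Also $|1_\gamma|\le\Lambda$ and $\|c\|_\gamma\le\Lambda\sqrt{m_\gamma}\,|c|$.
- **(B5)** On the *core* $\square(\gamma,h/8)$ the functions of all other blocks vanish, and $|c|\le\Lambda\sup_{\square(\gamma,h/8)}|\Phi_\gamma c|$.

> **Example 2 (Measures carried by the cores).** Let $\mu=\sum m_\gamma\nu_\gamma$, where $m_\gamma>0$ and $\nu_\gamma$ is the uniform probability on $\square(\gamma,h/8)$. Fix a smooth $\chi$ supported in $\square(0,3/4)$ whose integer translates sum to one. Take $E_\gamma=\mathsf P$, $\iota_\gamma=\mathrm{id}$, $|p|=\|p\|_{L^2(\nu_\gamma)}$, $\|p\|_\gamma=\sqrt{m_\gamma}|p|$ and $\Phi_\gamma p=\chi((x-\gamma)/h)p$. Let $Y_{\gamma,i}$ multiply by $(x_i-\gamma_i)/h$ and truncate the Taylor expansion at $\gamma$ to degree $k$. This is a block system with a constant $\Lambda_0(d,k)$.

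Fix $K=3\cdot15^dN$. For $\alpha\in h\mathbb Z^d$, divide $\{h/2<|x-\alpha|_\infty<3h/4\}$ into $3K$ concentric open shells of equal width. Group them in consecutive triples, and let $\Sigma_{\alpha,i}$ be the middle shell of the $i$th triple. Given a block system at scale $\delta h$, put
$$M_\alpha=\min_{1\le i\le K}\ \sum_{\gamma\in\Sigma_{\alpha,i}}m_\gamma .$$
From now on $\gamma$ indexes the fine grid and $\alpha,\beta$ the coarse grid.

**Proposition 4.2.** *There are $\Lambda\ge\Lambda_0$, $\delta<1/16$ and $C$, depending only on $d,k$, with the following property. Every block system $(\Phi_\gamma)$ for $\mu$ at scale $\delta h$ with constant $\Lambda$ yields a block system $(\Psi_\alpha)$ for $\mu$ at scale $h$ with the same constant, such that:*

- **(C1)** *$\Psi_\alpha=\sum_\gamma\Phi_\gamma Z_{\gamma\alpha}$, where $|Z_{\gamma\alpha}c|\le C|c|$ and $Z_{\gamma\alpha}=0$ unless $|\gamma-\alpha|_\infty<7h/4$.*
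- **(C2)** *Each $\gamma$ has a parent $\pi(\gamma)\in h\mathbb Z^d$ with $|\pi(\gamma)-\gamma|_\infty<3h/4$. If $\pi(\gamma)\ne\alpha$, then*
$$\|\Phi_\gamma Z_{\gamma\alpha}c\|_\mu^2\le C|c|^2\max_{|\beta-\alpha|_\infty\le h}M_\beta .$$

By dilation we take $h=1$. In the proof, $C$ depends only on $d,k$, and $C_\Lambda$ may also depend on $\Lambda$. We write $o(1)$ for quantities bounded by $C_\Lambda\delta^{1/2}$, and assume $\delta$ small in terms of $\Lambda$. The new system will have a constant independent of $\Lambda$.

### 4.2. Smooth Sections

A *section* is a family $u=(u_\gamma)$ with $u_\gamma\in E_\gamma$. Put $\Phi u=\sum\Phi_\gamma u_\gamma$ and $[u,v]=\sum\langle u_\gamma,v_\gamma\rangle_\gamma$. A smooth function $\rho$ acts on sections through
$$\hat\rho_\gamma=\sum_{|a|\le k}\frac{\delta^{|a|}}{a!}\partial^a\rho(\gamma)\,Y_{\gamma,1}^{a_1}\cdots Y_{\gamma,d}^{a_d}.$$
Define $(Jf)_\gamma=\hat f_\gamma1_\gamma$. By (B4), this is $\iota_\gamma$ applied to the Taylor polynomial of $f$ at $\gamma$.

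Let $u$ be a section on the grid points of $Q$, which is a closed box or $\mathbb R^d$. A *witness* for $u$ is any $f\in C^{k+1}(Q)$, and its *cost* is
$$\|f\|_{C^{k+1}(Q)}+\delta^{-k-1/2}\sup_\gamma|u_\gamma-(Jf)_\gamma| .$$
Let $|||u|||_Q$ be the infimum of the costs.

**Lemma 4.3.** *Let $f$ be a witness for $u$ of cost $\tau$.*

*(a) $|u_\gamma|\le C_\Lambda\tau$ and $\|u_\gamma\|_\gamma\le2\sqrt{m_\gamma}\,\tau$.*

*(b) $\rho f$ is a witness for $\hat\rho u$ of cost at most $C\|\rho\|_{C^{k+1}(Q)}\tau$.*

*(c) If $\square(x,2\delta)\subset Q$, then $|\partial^a(\Phi u-f)(x)|\le o(1)\tau$ for $|a|\le k$.*

*Proof.* We have $|u_\gamma-f(\gamma)1_\gamma|\le C_\Lambda\delta\tau$, and (a) follows from (B4).

Any word of length at most $k$ in the $Y_{\gamma,i}$ sends $1_\gamma$ to the image under $\iota_\gamma$ of the corresponding monomial. Hence
$$|(\hat\rho Jf-J(\rho f))_\gamma|\le C_\Lambda\delta^{k+1}\|\rho\|_{C^k(Q)}\tau .$$
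Since $\hat\rho_\gamma$ has norm at most $2\|\rho\|_{C^k(Q)}$, this gives (b).

For (c), let $p\in\mathsf P$ be the Taylor polynomial of $f$ at $x$. By (B2), $\Phi u-p=\sum\Phi_\gamma(u_\gamma-\iota_\gamma p)$ to order $k$ at $x$. Only $\gamma\in\square(x,2\delta)$ contribute, and for these $|u_\gamma-\iota_\gamma p|\le C_\Lambda\delta^{k+1/2}\tau$. Now apply (B1). ∎

### 4.3. Proof of Proposition 4.2

**Step 1: cutoffs.** Let $\Sigma_\alpha$ be a shell that attains $M_\alpha$. Take smooth functions $0\le\theta_\alpha\le1$ with uniformly bounded derivatives, equal to one on the cube enclosed by $\Sigma_\alpha$ and zero beyond $\Sigma_\alpha$. Order $\mathbb Z^d$ by an enumeration and put
$$\xi_\alpha=\theta_\alpha\prod_{\beta\prec\alpha}(1-\theta_\beta),\qquad\chi_\alpha=\xi_\alpha^{2k+2}\Big/\sum_\beta\xi_\beta^{2k+2}.$$
Both families are partitions of unity, with at most $2^d$ nonzero terms at each point. Moreover $\chi_\alpha\ge\xi_\alpha^{2k+2}$, and $|\partial^a\chi_\alpha|\le C\xi_\alpha^{2k+2-|a|}$ for $|a|\le k+1$.

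Let $\pi(\gamma)$ maximize $\xi_\alpha(\gamma)$. Whenever $\xi_\alpha(\gamma)<\delta^{1/2}$, transfer the operator $\hat\chi_{\alpha,\gamma}$ and the number $\chi_\alpha(\gamma)$ from the index $\alpha$ to the index $\pi(\gamma)$. Call the resulting operators $F_{\alpha,\gamma}$ and the resulting numbers $\omega_\alpha(\gamma)$. The transferred terms are at most $C_\Lambda\delta^{k+1}$ in both operator norms. For the remaining terms, $\delta/\xi_\alpha(\gamma)\le\delta^{1/2}$. Therefore
$$\sum_\alpha F_\alpha=I,\qquad\sum_\alpha\omega_\alpha=1,\qquad\|F_{\alpha,\gamma}-\omega_\alpha(\gamma)I\|_\gamma\le o(1)\,\omega_\alpha(\gamma).\tag{4.1}$$

An *edge* is a pair $e=(\alpha,\beta)$ with $\alpha\prec\beta$ and $|\alpha-\beta|_\infty=1$. Put $Q_\alpha=\square(\alpha,1)$, $Q_e=Q_\alpha\cap Q_\beta$, $\omega_e=\omega_\alpha\omega_\beta$ and $F_e=F_\alpha F_\beta$. Two weights overlap only along an edge, and
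$$\omega_e(\gamma)>0\quad\Longrightarrow\quad\gamma\in\Sigma_\alpha .\tag{4.2}$$
Lemma 4.3(a),(b), with the witnesses $\chi_\alpha f$ and $\chi_\alpha\chi_\beta f$ extended by zero, gives
$$|||F_\alpha u|||_{\mathbb R^d}\le C|||u|||_{Q_\alpha},\qquad|||F_eu|||_{\mathbb R^d}\le C|||u|||_{Q_e}.\tag{4.3}$$

**Step 2: the new spaces.** Let $H_\alpha$ be the space of sections on $Q_\alpha$, with
$$\|u\|_0^2=[\omega_\alpha u,u],\qquad\|u\|_1=|||u|||_{Q_\alpha}.$$
Embed $\mathsf P$ by $J$. Since $\omega_\alpha=1$ on $\square(\alpha,1/4)$, (B2) shows that $\|\cdot\|_0$ is a norm on $\mathsf P$. By (B2) and Lemma 4.3(c), $\|Jp\|_1$ is comparable to $\|p\|_{C^{k+1}(Q_\alpha)}$.

Let $X_i$ be the action of the function $x_i-\alpha_i$. It is bounded in both norms by a constant $C_0(d,k)$. Proposition 3.2, with origin $\alpha$, supplies $E_\alpha,\iota_\alpha,S_\alpha$ and $Y_{\alpha,i}$. Put $|c|=\|c\|_1$ on $E_\alpha$.

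We modify $S_\alpha$ to obtain (B5). Choose $p_*$ with $\|Jp_*\|_1=1$ and $\|Jp_*\|_0=\sigma_-$. Fix $N$ nonzero smooth bumps $\rho_l$ with disjoint supports in one half of the core, the same for all $\alpha$ up to translation. Let $\lambda_l$ be a $|\cdot|$-orthonormal basis of the functionals that vanish on $\iota_\alpha\mathsf P$. Add to $S_\alpha c$ the section
$$A\sum_l\lambda_l(c)\,\hat\rho_lJp_* ,$$
where $A$ is a constant. Since $\sigma_-|c|\le C_1\|c\|_0$, the new $S_\alpha$ is bounded in both norms, and still $S_\alpha\iota_\alpha=J$.

Write $c=\iota_\alpha p+c^\perp$, orthogonally for $|\cdot|$. By Lemma 4.3(c), on the core $\Phi S_\alpha c$ differs from $p+A\sum\lambda_l(c)\rho_lp_*$ by at most $(2C_1+Ao(1))|c^\perp|$. The latter function equals $p$ on half of the core. Its supremum on the core is therefore at least $C^{-1}(\|Jp\|_1+A|c^\perp|)$, with $C$ independent of $A$. Fixing $A=A(d,k)$ large gives
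$$|c|\le C\sup_{\square(\alpha,1/8)}|\Phi S_\alpha c|.\tag{4.4}$$

**Step 3: symmetrization.** For an edge $e=(\alpha,\beta)$ put $\Delta_e=\omega_\beta F_\alpha-\omega_\alpha F_\beta$ and $\|z\|_e^2=[\omega_ez,z]$. By (4.1), both $\Delta_e$ and $F_e-\omega_e$ have pointwise norm at most $o(1)\omega_e$.

Let $G_e$ be the sum of the restrictions of $S_\alpha E_\alpha$ and $S_\beta E_\beta$ to $Q_e$. Since $\dim G_e\le2N$, we may replace $|||\cdot|||_{Q_e}$ on $G_e$ by an equivalent Hilbert norm. Choose a basis orthogonal both for this norm and for $\|\cdot\|_e$. The basis vectors with $\|z\|_e=0$ vanish wherever $\omega_e>0$. Normalize the others by $\|z_i\|_e=1$, and list them in order of increasing Hilbert norm.

The matrices $\mathsf W=([F_ez_j,z_i])_{ij}$ and $\mathsf D=([\Delta_ez_j,z_i])_{ij}$ are $I+o(1)$ and $o(1)$. The map $\mathsf A\mapsto\mathsf{WA}-(\mathsf{WA})^T$, from strictly upper triangular to antisymmetric matrices, is thus a small perturbation of an isomorphism. Hence $\mathsf D+\mathsf{WA}$ is symmetric for some strictly upper triangular $\mathsf A=o(1)$.

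Let $\mathsf A_e$ be the corresponding operator on $G_e$, zero on the null basis vectors. By the ordering of the basis, $\mathsf A_e$ is $o(1)$ in both norms. Put $D_e=\Delta_e+F_e\mathsf A_e$. For $z,z'\in G_e$, the section $D_ez$ vanishes where $\omega_e=0$, and
$$[D_ez,z']=[z,D_ez'],\qquad\sum_{\omega_e(\gamma)>0}\frac{\|(D_ez)_\gamma\|_\gamma^2}{\omega_e(\gamma)}\le o(1)^2\|z\|_e^2 .\tag{4.5}$$

For $u\in S_\alpha E_\alpha$ define
$$T_\alpha u=F_\alpha u+\sum_{e\ni\alpha}\pm F_e\mathsf A_eu=\omega_\alpha u+\sum_{e\ni\alpha}\pm D_eu,$$
with the plus sign when $\alpha$ is the first endpoint. This section vanishes where $\omega_\alpha=0$. By (4.3) and (4.5),
$$\sum_\alpha T_\alpha Jp=Jp,\qquad|||T_\alpha u|||_{\mathbb R^d}\le C\|u\|_1,\qquad[T_\alpha u,u]=(1+o(1))\|u\|_0^2 .\tag{4.6}$$

**Step 4: the defect is a sum of local squares.** Let $c=(c_\alpha)$ be finitely supported. Put
$$u_\alpha=S_\alpha c_\alpha,\qquad z_e=u_\alpha-u_\beta,\qquad\bar u=\sum\omega_\alpha u_\alpha,\qquad v=\sum T_\alpha u_\alpha=\bar u+\sum_eD_ez_e .$$
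The variance identity gives $\sum[\omega_\alpha u_\alpha,u_\alpha]-[\bar u,\bar u]=\sum\|z_e\|_e^2$. The symmetry in (4.5) gives $[D_eu_\alpha,u_\alpha]-[D_eu_\beta,u_\beta]=[D_ez_e,u_\alpha+u_\beta]$. Therefore
$$\sum_\alpha[T_\alpha u_\alpha,u_\alpha]-[v,v]=\sum_e\|z_e\|_e^2+\sum_e[D_ez_e,u_\alpha+u_\beta-2\bar u]-\sum_{e,e'}[D_ez_e,D_{e'}z_{e'}].\tag{4.7}$$

Substitute $u_\alpha-\bar u=\sum_{\beta'}\omega_{\beta'}(u_\alpha-u_{\beta'})$, and likewise for $u_\beta$. Apply Cauchy–Schwarz with (4.5), noting that $\omega_e\omega_{\beta'}^2\le\omega_\alpha\omega_{\beta'}$. The last two sums in (4.7) become $\sum b_{ee'}(z_e,z_{e'})$, with bilinear forms satisfying
$$|b_{ee'}(z,z')|\le\epsilon\|z\|_e\|z'\|_{e'},\qquad\epsilon=o(1).$$
Only pairs whose endpoints are all within distance one of each other occur. Hence (4.7) is the sum of the nonnegative forms
$$b_{ee'}(z_e,z_{e'})+\epsilon\|z_e\|_e^2+\epsilon\|z_{e'}\|_{e'}^2$$
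and of the remainders $(1-o(1))\|z_e\|_e^2$.

By (4.2) and Lemma 4.3(a), $\|z_e\|_e^2\le CM_\alpha(|c_\alpha|^2+|c_\beta|^2)$. Assign each of the nonnegative forms to an endpoint of its edges at which $M$ is largest.

Next, by (B3),
$$[v,v]-\|\Phi v\|_\mu^2=\sum_\gamma\big(\|v_\gamma\|_\gamma^2-\|\Phi_\gamma v_\gamma\|_\mu^2\big).$$
Each term is nonnegative and vanishes when $v_\gamma\in\iota_\gamma\mathsf P$. If several weights are positive at $\gamma$, assign the term to the first such index $\alpha$. Then $\gamma\in\Sigma_\alpha$, and the term is at most $Cm_\gamma\sum_{|\beta-\alpha|_\infty\le1}|c_\beta|^2$. If $\omega_\alpha(\gamma)=1$, the term depends on $c_\alpha$ alone. Subtract all terms of this second kind from $[T_\alpha u_\alpha,u_\alpha]$, and call the result $q_\alpha(c_\alpha)$.

Let $R_\alpha$ be the sum of all forms assigned to $\alpha$. We have shown that
$$\|\Phi v\|_\mu^2+\sum_\alpha R_\alpha(c)=\sum_\alpha q_\alpha(c_\alpha),\qquad0\le R_\alpha(c)\le CM_\alpha\sum_{|\beta-\alpha|_\infty\le1}|c_\beta|^2 .\tag{4.8}$$
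Moreover $R_\alpha(c)=0$ when these $c_\beta$ equal $\iota_\beta p$ for a single $p\in\mathsf P$. Diagonalizing gives
$$R_\alpha=M_\alpha\sum_{l\le3^dN}\ell_{\alpha,l}^2 .$$
The functionals $\ell_{\alpha,l}$ are bounded by $C$, depend only on these $c_\beta$, and vanish on such polynomial data.

**Step 5: auxiliary functions.** Take smooth $g_{\alpha,i}$ with uniformly bounded derivatives, equal to one on $\Sigma_{\alpha,i}$ and supported inside the $i$th triple of shells. For $t\in\mathbb R^K$, (B3) and the definition of $M_\alpha$ give
$$\Big\|\Phi J\sum_it_ig_{\alpha,i}\Big\|_\mu^2\ge M_\alpha\sum_it_i^2 .\tag{4.9}$$
Successively choose functions $b_{\alpha,l}$ of this form, with $t\ne0$, orthogonal to every $\Phi T_\beta S_\beta E_\beta$ and to all earlier choices. By (B3) only $|\beta-\alpha|_\infty\le1$ matters, so there are at most $3^dN+9^dN<K$ linear conditions. Scale so that $\|b_{\alpha,l}\|_\mu^2=M_\alpha$. By (4.9), $\sum t_i^2\le1$.

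Define
$$\Psi c=\Phi v+\sum_{\alpha,l}\ell_{\alpha,l}(c)\,b_{\alpha,l},$$
and let $\Psi_\alpha$ be the restriction to $E_\alpha$. By (4.8), $\|\Psi c\|_\mu^2=\sum q_\alpha(c_\alpha)$. Polarization shows that the ranges of the $\Psi_\alpha$ are orthogonal.

**Step 6: verification.** The function $\Psi_\alpha c$ is $\Phi$ applied to a section of norm $|||\cdot|||_{\mathbb R^d}$ at most $C|c|$, supported where $|\gamma-\alpha|_\infty<7/4$. Lemma 4.3 gives (B1) with constant $C$, and (C1) with constant $C_\Lambda$. Property (B2) follows from (4.6) and the vanishing of the $\ell_{\alpha,l}$ on polynomial data. On the core of $\alpha$ we have $\Psi_\alpha=\Phi S_\alpha$, and the other blocks vanish. So (4.4) gives (B5).

By (4.6) and the definition of $q_\alpha$,
$$\|\Psi_\alpha c\|_\mu\le C\|c\|_0,\qquad\|\Psi_\alpha\iota_\alpha p\|_\mu\ge\tfrac12\|Jp\|_0\ge C^{-1}\|\iota_\alpha p\|_0 .$$
Consequently
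$$\|c\|_\alpha^2:=\|\Psi_\alpha c\|_\mu^2+\min_{p\in\mathsf P}\|c-\iota_\alpha p\|_0^2$$
defines a Hilbert norm equivalent to $\|\cdot\|_0$ within a factor $C$. It satisfies (B3), and the $Y_{\alpha,i}$ are bounded for it. Lemma 4.3(a) gives $\sigma_+\le2\|J1\|_0\le4\|\iota_\alpha1\|_\alpha$. The rest of (B4) now follows from Proposition 3.2.

For (C2), let $\pi(\gamma)\ne\alpha$. The section $T_\alpha S_\alpha c$ vanishes at $\gamma$ unless both $\omega_\alpha$ and $\omega_{\pi(\gamma)}$ are positive there. In that case $m_\gamma\le\max(M_\alpha,M_{\pi(\gamma)})$ by (4.2), and Lemma 4.3(a) applies. Each fine component of $b_{\beta,l}$ has squared norm at most $M_\beta$. This proves (C2).

Thus (B1)–(B5) hold with a constant that depends only on $d,k$. Choose $\Lambda$ larger than this constant and $\Lambda_0$, and then choose $\delta$. ∎

## 5. The Multiscale Structure and the Wavelets

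*Proof of Theorem 2.1.* For $L\in\mathbb N$, let $\mu_L$ be the measure of Example 2 at scale $h_L$, with masses $\mu(\gamma+[-h_L/2,h_L/2)^d)+h_L^{d+1}$. Then $\int g\,d\mu_L\to\int g\,d\mu$ for every continuous $g$ of compact support. Proposition 4.2 gives block systems for $\mu_L$ at all levels $j\le L$, with the same $\Lambda$.

Identify each $(E_{j,\alpha},|\cdot|)$ with a Euclidean space. By (B4), $\iota_{j,\alpha}$ is uniformly bounded on the monomials $((x-\alpha)/h_j)^a$. By Arzelà–Ascoli and a diagonal argument, there is a subsequence along which each dimension and each parent is eventually constant, the maps $\iota$ and $Z$ converge, and each $\Phi_{j,\alpha}$ converges in $C^r$.

The limits satisfy (B1) for $|a|\le r$, (B2), (B5) and (C1). They satisfy the orthogonality in (B3) and (C2) for the measure $\mu$, with $m_\gamma=\|\Phi_\gamma\iota_\gamma1\|_\mu^2$. Let $V_{j,\alpha}$ be the range of the limit $\Phi_{j,\alpha}$. Then (1) and (2) hold.

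If $v=\sum\Phi_{j,\alpha}c_\alpha$, then $|c_\alpha|\le\Lambda\|v\|_\infty$ by (B5), and (B1) gives the second inequality in (3). For the first, let $p_x$ be the Taylor polynomial of $f$ of degree $r$ at $x$, and put $I_jf=\sum\Phi_{j,\alpha}\iota_{j,\alpha}p_\alpha$. By (B2),
$$\partial^a(I_jf-f)(x)=\sum_{\alpha\in\square(x,2h_j)}\partial^a\big(\Phi_{j,\alpha}\iota_{j,\alpha}(p_\alpha-p_x)\big)(x).$$
Taylor's theorem gives $|\iota_{j,\alpha}(p_\alpha-p_x)|\le Ch_j^m\|f\|_{C^m}$, which proves (3). Applying (3) to $f\in C_c^\infty$ shows that $\bigcup A_j$ is dense in $L^2_\mu$.

It remains to construct the wavelets. Fix $j$, measure distances in units of $h_j$, and work in $L^2_\mu$. Put $\mathcal H_\beta=\bigoplus_{\pi(\gamma)=\beta}V_{j+1,\gamma}$, so that $A_{j+1}=\bigoplus\mathcal H_\beta$. By (C1),
$$V_{j,\alpha}\subset\bigoplus_{|\beta-\alpha|_\infty\le2}\mathcal H_\beta .$$

Call $\alpha$ *isolated* if $M_\beta=0$ whenever $|\beta-\alpha|_\infty\le1$. In this case (C2) gives $V_{j,\alpha}\subset\mathcal H_\alpha$. Otherwise some such $\beta$ has a nonzero fine block in each of its $K$ shells. These blocks have at most $3^d$ parents. Hence some $\beta(\alpha)$ within distance two of $\alpha$ has $\dim\mathcal H_{\beta(\alpha)}\ge3\cdot5^dN$.

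Let $\phi_i$ run through orthonormal bases of the non-isolated blocks. For $\phi_i\in V_{j,\alpha}$, successively choose a unit vector $\eta_i\in\mathcal H_{\beta(\alpha)}$ orthogonal to $A_j$ and to the earlier choices. This imposes at most $2\cdot5^dN$ conditions, so it is possible. The Householder reflection
$$\mathcal R=I-\sum_i(\phi_i-\eta_i)\otimes(\phi_i-\eta_i)$$
is an orthogonal involution of $A_{j+1}$. It exchanges $\phi_i$ with $\eta_i$ and fixes the isolated blocks. Thus $\mathcal RA_j=\bigoplus\mathcal H'_\beta$ for some subspaces $\mathcal H'_\beta\subset\mathcal H_\beta$, and
$$A_{j+1}\ominus A_j=\bigoplus_\beta\mathcal R(\mathcal H_\beta\ominus\mathcal H'_\beta).$$

For $g\in\mathcal H_\beta\ominus\mathcal H'_\beta$ we have $\mathcal Rg=g-\sum\langle g,\phi_i\rangle(\phi_i-\eta_i)$. This involves only the spaces $\mathcal H_{\beta'}$ with $|\beta'-\beta|_\infty\le4$. So $\mathcal Rg$ has a representative in $V_{j+1}$ supported in $\square(\beta,5h_j)$. Finally $\dim\mathcal H_\beta\le N(2/\delta)^d$. Orthonormal bases of the summands give (4). ∎

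## 6. Approximation of $\mathcal P$ and $\mathcal U$

In this section $\mu$ is a probability measure with compact support $\Omega$. Let $\Pi_j$ be the orthogonal projection onto $A_j$. Matrices refer to an orthonormal basis of $A_j$ chosen block by block. If $\Omega$ is covered by $O(h^{-D})$ cubes of side $h$, then $n_j:=\dim A_j\lesssim h_j^{-D}$. An error $O(h_j^s)$ is then $O(n_j^{-s/D})$.

### 6.1. The Priors

Let $C_b$ be the space of bounded continuous functions. For $X=C_b$ or $L^2_\mu$, give $A^{s,q}(X)$ the norm
$$\|f\|_X+\big\|\big(h_j^{-s}\operatorname{dist}_X(f,V_j)\big)_j\big\|_{\ell^q}.$$
Put $K(t,f)=\inf_g(\|f-g\|_\infty+t\|g\|_{C^r})$. For $0<s<r$, the Besov space $B^s_{\infty,q}(\mathbb R^d)$ is the real interpolation space $(C_b,C_b^r)_{s/r,q}$ [14]. Its norm is equivalent to $\|(h_j^{-s}K(h_j^r,f))_j\|_{\ell^q}$.

**Theorem 6.1.** *For $0<s<r$ and $1\le q\le\infty$,*
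$$A^{s,q}(C_b)=B^s_{\infty,q}(\mathbb R^d),$$
*and restriction maps this space boundedly into $A^{s,q}(L^2_\mu)$. The constants are independent of $\mu$.*

*Proof.* This is the standard Jackson–Bernstein argument [5, Chapter 7]. With $\varepsilon_j=\operatorname{dist}_{C_b}(f,V_j)$, Theorem 2.1(3) and telescoping give
$$\varepsilon_j\lesssim K(h_j^r,f)\lesssim h_j^r\Big(\|f\|_\infty+\sum_{i\le j}h_i^{-r}\varepsilon_i\Big).$$
The discrete Hardy inequality gives the equality. The last assertion follows from $\|\cdot\|_\mu\le\|\cdot\|_\infty$. ∎

### 6.2. Discrete Time

**Theorem 6.2.** *Let $w_1,\dots,w_M:\mathbb R^d\to\mathbb R^d$ be $C^r$ maps with bounded derivatives of orders $1$ to $r$. Let $\mathcal Uf=\sum p_i\,f\circ w_i$ for a probability vector $(p_i)$. Suppose $\mu$ is invariant, and put $\mathcal P=\mathcal U^*$, $\mathcal U_j=\Pi_j\mathcal U\Pi_j$ and $\mathcal P_j=\mathcal U_j^*$. Then the matrix of $\mathcal U_j$ has at most $C$ nonzero entries per row. For $0<s<r$,*
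$$\|(\mathcal U-\mathcal U_j)f\|_\mu\le Ch_j^s\|f\|_{B^s_{\infty,\infty}},\qquad|\langle(\mathcal P-\mathcal P_j)g,f\rangle_\mu|\le Ch_j^s\|g\|_\mu\|f\|_{B^s_{\infty,\infty}} .$$
*The constant $C$ is independent of $\mu$ and $j$.*

*Proof.* Each $w_i(\square(\alpha,2h_j))$ meets boundedly many supports, which gives the sparsity. By invariance and Jensen's inequality, $\mathcal U$ is a contraction on $L^2_\mu$. Hence
$$\|(\mathcal U-\mathcal U_j)f\|_\mu\le\|(I-\Pi_j)\mathcal Uf\|_\mu+\|(I-\Pi_j)f\|_\mu .$$
The operator $\mathcal U$ is bounded on $C_b$ and $C_b^r$, and so on $B^s_{\infty,\infty}$. Theorem 6.1 gives the first bound, and duality gives the second. ∎

Discontinuous piecewise polynomials also attain this rate. The additional content is that a smooth orthonormal dictionary attains it.

> **Example 3 (Extended dynamic mode decomposition).** Let $\mu$ be the empirical measure of arbitrary samples $x_1,\dots,x_m$, and let $y_i=w(x_i)$ with $w$ as in Theorem 6.2. The empirical Gram matrix of our basis is the identity. The EDMD matrix therefore has entries $m^{-1}\sum_i\phi(x_i)\phi'(y_i)$. It is sparse and involves no pseudoinverse. The least squares fit to the values $f(y_i)$ has root mean square residual $O(h_j^r\|f\|_{C^r})$, uniformly in the number and position of the samples. This estimate concerns the sample points only.

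### 6.3. Continuous Time

The generator of a flow differentiates the dictionary, so here smoothness is essential.

**Theorem 6.3.** *Let $b\in C_b^{r+1}(\mathbb R^d;\mathbb R^d)$ generate a flow $w_t$ that preserves $\mu$, and put $\mathcal L=b\cdot\nabla$. Then $\mathcal L_j=\Pi_j\mathcal L$ is well defined on $A_j$. Its matrix is skew-symmetric and has at most $9^dN$ nonzero entries per row. For $|t|\le T$,*
$$\|f\circ w_t-e^{t\mathcal L_j}\Pi_jf\|_\mu\le Ch_j^r\|f\|_{C^{r+1}},$$
*where $C$ depends only on $d,r,T$ and $\|b\|_{C^{r+1}}$.*

*Proof.* A $\mu$-null $C^1$ function vanishes on the invariant set $\Omega$, and so does its derivative along $b$. Thus $\mathcal L_j$ is well defined. Invariance gives $\int\mathcal L(\phi\phi')\,d\mu=0$, which is skew-symmetry. Sparsity follows from Theorem 2.1(1).

Put $f_t=f\circ w_t$ and $g_t=I_jf_t$. In $A_j$, the function $g_t$ depends linearly on finitely many point values of derivatives of $f_t$ of order at most $r$. Hence $\dot g_t=I_j\mathcal Lf_t$, and
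$$\dot g_t-\mathcal L_jg_t=\Pi_j\big((I_j-I)\mathcal Lf_t+\mathcal L(I-I_j)f_t\big).$$
By Theorem 2.1(3), this residual is $O(h_j^r\|f\|_{C^{r+1}})$ in $L^2_\mu$. The same bound holds for $f_t-g_t$ and $g_0-\Pi_jf$. Since $e^{t\mathcal L_j}$ is orthogonal, Duhamel's formula completes the proof. ∎

For instance, the theorem applies to every invariant probability measure on the Lorenz attractor, after the vector field is cut off away from the attractor.

## Appendix A. Stable Ellipsoids and Lattices

We use four standard facts from real algebraic geometry [3, 7]:

- Sets defined by first order formulas over the ordered field $\mathbb R$ are semialgebraic.
- The fibers of a semialgebraic family have boundedly many connected components.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of one variable has a convergent Puiseux expansion at infinity.

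*Proof of Lemma 3.1.* Represent $B_0,B_1$ as images of a fixed Euclidean ball under invertible matrices. The relation $p\in B^C(t)$ is first order in these matrices and in $C,t,p$. Hence the sets
$$Z=\big\{t>0:\ B^C(t)\not\subset\lambda^{-1/2}\big(B^C(\lambda t)+\lambda B^C(t/\lambda)\big)\big\}$$
have at most $N_0=N_0(d,k)$ components, uniformly in $B_0,B_1,C$ and $\lambda>0$.

Suppose the lemma fails for this $N_0$ and some $\kappa$. Select a counterexample semialgebraically in $C$ and expand it at infinity. We obtain an integer $q\ge1$ and $\kappa$-stable ellipsoids $B_0,B_1$ whose matrices are convergent Laurent series in $\varepsilon$. For all small $\varepsilon>0$, no choice of the $t_i$ satisfies (3.1) with $C=\varepsilon^{-q}$.

*Lattices.* Let $O$ be the discrete valuation ring of convergent real power series in $\varepsilon$. Extend the scalars of $\mathsf P$ and $\mathsf P^-$ to its fraction field. A *lattice* is a finitely generated $O$-submodule of full rank. For a lattice $L$, let $[L]$ be the ellipsoid spanned by a fixed basis, evaluated at $\varepsilon$.

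Below, $\lesssim$ denotes inclusion up to a factor independent of $\varepsilon$ and $t$, and $\approx$ denotes both inclusions. A vector $v$ lies in $L$ exactly when $v(\varepsilon)$ stays in a fixed multiple of $[L]$. In particular $[L+L']\approx[L]+[L']$.

Call $L$ *stable* if $x_i(L\cap\mathsf P^-)\subset L$ for all $i$. A basis of $L\cap\mathsf P^-$ extends to a basis of $L$. Therefore $L$ is stable exactly when $[L]$ is $C$-stable for some fixed $C$. In particular, the lattices $L^0,L^1$ spanned by the columns of the matrices of $B_0,B_1$ are stable.

For $j\in\mathbb Z$, start from $L^0+\varepsilon^jL^1$ and iterate
$$L\mapsto L+\sum_ix_i(L\cap\mathsf P^-).$$
The iterates remain in a fixed stable lattice $\varepsilon^{-a}L^1$. Since $O$ is Noetherian, they reach the least stable lattice $L_j\supset L^0+\varepsilon^jL^1$ after finitely many steps. Minimality gives $\varepsilon L_j\subset L_{j+1}\subset L_j$. For some $j_0\ge1$ we have $L_j=L^0$ when $j\ge j_0$, and $L_j=\varepsilon^jL^1$ when $j\le-j_0$.

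Fix $C\ge\kappa$. Since $B^C(\varepsilon^j)$ is $C$-stable, each step of the iteration costs only a constant factor. So
$$[L_j]\lesssim B^C(\varepsilon^j)\qquad(|j|\le j_0).\tag{A.1}$$

*Interpolation.* For $t=u\varepsilon^j$, with $\varepsilon\le u\le1$ and $-j_0\le j<j_0$, put
$$L(t)=[L_{j+1}]+u[L_j].$$
The definition of $B^C$ shows that $B^C(t)$ contains $B^C(\varepsilon^{j+1})$ and $uB^C(\varepsilon^j)$. Hence $L(t)\lesssim B^C(t)$.

There is a basis $f_1,\dots,f_n$ of $L_j$ such that $f_1,\dots,f_m,\varepsilon f_{m+1},\dots,\varepsilon f_n$ is a basis of $L_{j+1}$. In this basis we see that
$$L(t)\approx[L_j]\cap(u/\varepsilon)[L_{j+1}].$$
The right side is stable with a fixed constant and contains a fixed multiple of $B_0\cup tB_1$. By John's theorem there is a fixed $C_*\ge\kappa$ such that
$$B^{C_*}(t)\approx L(t)\qquad(\varepsilon^{j_0}\le t\le\varepsilon^{-j_0}).\tag{A.2}$$
Below this range $B^{C_*}(t)\lesssim B_0$, and above it $B^{C_*}(t)\lesssim tB_1$.

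*Counting.* Call $j$ *essential* if $|j|<j_0$ and $L_j\ne L_{j+1}+\varepsilon L_{j-1}$. Consider $Z$ with $C=C_*$ and $\lambda=\varepsilon^{1/2}$.

If $j$ is essential, some $O$-linear surjection $L_j\to O$ maps $L_{j+1}+\varepsilon L_{j-1}$ into $\varepsilon O$. At $t=\varepsilon^j$, this functional is $O(\lambda)$ on
$$L(\lambda t)+\lambda L(t/\lambda)\approx[L_{j+1}]+\varepsilon[L_{j-1}]+\lambda[L_j],$$
while its supremum on $L(t)$ is bounded below. So $\varepsilon^j\in Z$ for small $\varepsilon$.

At $t=\varepsilon^{j+1/2}$, on the other hand, $L(t)\approx L(\lambda t)+\lambda L(t/\lambda)$, so $t\notin Z$. Distinct essential indices therefore give distinct components of $Z$. There are at most $N_0$ of them.

*Generation.* Let $i<i'$ be consecutive members of the set formed by the essential indices and $\pm j_0$. We claim that
$$L_j=L_{j+1}+\varepsilon^{j-i}L_i\qquad(i\le j<i').$$
This is clear for $j=i$. For $i<j<i'$, the index $j$ is not essential, so induction gives
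$$L_j=L_{j+1}+\varepsilon L_{j-1}=L_{j+1}+\varepsilon L_j+\varepsilon^{j-i}L_i .$$
Nakayama's lemma removes the term $\varepsilon L_j$, which proves the claim. Iterating it gives $L_j=L_{i'}+\varepsilon^{j-i}L_i$ for $i\le j\le i'$. By (A.2),
$$B^{C_*}(t)\lesssim[L_{i'}]+(t/\varepsilon^i)[L_i]\qquad(\varepsilon^{i'}\le t\le\varepsilon^i).$$

Take as the points in (3.1) the numbers $\varepsilon^j$ with $j$ essential, adding arbitrary points if there are fewer than $N_0$. Apply (A.1) with $C=\kappa$ to the essential indices. The indices $j_0$ and $-j_0$ contribute $B_0$ and $tB_1$. Since $B^C(t)$ decreases with $C$, (3.1) holds for every $C$ above a constant independent of $\varepsilon$. This includes $C=\varepsilon^{-q}$ for small $\varepsilon$, a contradiction. ∎
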